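# On the Limits of Neural Network Training with Small Subnetworks: A Square Law and a Way Around It

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout, federated dropout and Independent Subnet Training (IST) train a large network by training small pieces of it. We determine how much better than its pieces the large network can become under the squared loss.

Let $\varepsilon_s$ be the smallest relative error of a one-hidden-layer ReLU network with $s$ neurons. We prove that IST with $s$-neuron subnetworks has long-run relative error at least $\varepsilon_s^2$, up to a factor that tends to one with small step sizes. This *square law* holds for every data distribution, total width, initialization, number of local steps and partition rule. It has counterparts for dropout, and for the mask-averaged predictor of any architecture with a trained linear output layer. Consequently, the whole network can converge to zero loss only on data that one worker could fit alone.

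The law is sharp: we give a problem on which every $s$-neuron network has error $\Omega(1/s)$, while IST reaches $\Theta(1/s^2)$. The obstruction comes from the freedom of a subnetwork to change its own scale. Once each neuron is normalized, subnetworks with **two neurons** drive a polynomially wide ReLU network to zero loss on every dataset with non-parallel inputs.

## 1 Introduction

Several training methods never evaluate the model that they train. Dropout (Srivastava et al., 2014) takes each gradient step on a random subnetwork. IST (Yuan et al., 2022) deals the neurons out to workers, lets each worker train its share as a separate model, and then deals again. Federated dropout (Caldas et al., 2018) and FedRolex (Alam et al., 2022) apply the idea to server models that fit on no client.

Liao and Kyrillidis (2022) placed such methods in one framework and asked whether a large model can be meaningfully trained in this way. For shallow ReLU networks they proved linear convergence to a neighborhood of zero loss. Their width requirement, however, makes every subnetwork overparameterized in its own right, so one worker could have fitted the data without the others. This leaves open the case that motivates the distributed methods:

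> *If the subnetworks are too small for the task, how much can be gained by training many of them and combining them?*

Expressivity gives no limit, since averages of small networks form arbitrarily wide ones. The limit comes from training. Suppose that each subnetwork fits a random fraction $1-\varepsilon$ of the samples and outputs zero elsewhere. Its mean relative error is $\varepsilon$. The average predicts $(1-\varepsilon)y$ and has relative error $\varepsilon^2$. To close the gap, the subnetworks would have to overshoot their labels, and their own losses push them the other way. We show that no run does better than this example.

**Challenges.** $i)$ A subnetwork with fewer parameters than samples has a singular tangent kernel, so the usual analysis is unavailable. $ii)$ With local steps and changing masks, the algorithm need not descend any objective, and its iterates need not converge. $iii)$ A lower bound has to hold however the features evolve. Our argument follows only the squared norm of the weights, which redistributing neurons leaves unchanged.

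**Contributions.**

- We prove the square law for IST and dropout (Theorem 1), and for mask-averaged predictors of any depth (Theorem 2).
- We deduce that a good whole network has good random subnetworks (Corollary 2). We also show that overfitting is governed by the subnetwork size, whatever the total width (Corollary 3). This addresses the regularization question left open by Liao and Kyrillidis.
- We show that randomly initialized IST attains the law (Theorem 3).
- We show that normalized two-neuron subnetworks reach zero loss, at a total width independent of the accuracy and of the number of rounds (Theorem 4).

**Main statement** (*Informal*). *Training through subnetworks can square the relative error of the best network that fits on one worker, and in the long run it can do no more. If the scale of each neuron is frozen, this limit disappears, and two neurons per worker suffice.*

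## 2 Related Works

**Convergence of Masked Training.** Mianjy and Arora (2020), Liao and Kyrillidis (2022) and Dun et al. (2023) give upper bounds in the kernel regime, with wide subnetworks. Deng et al. (2025) give upper bounds with a residual term for smooth losses. The closest negative result is due to Shulgin and Richtárik (2023), who compute an irreducible bias of IST for quadratic objectives, particular sketches and one local step. Cheng et al. (2022) and Pfeiffer et al. (2023) observe experimentally that sub-model training can lose to ensembles of small models, or even to one small model. *We know of no earlier bound on the masked training of a nonlinear network in terms of the expressive power of one worker.*

**Analysis of Dropout.** For shallow networks, the expected dropout loss is the ordinary loss plus a multiple of the squared norms of the neurons' outputs (Mianjy et al., 2018; Arora et al., 2021). Arora et al. derive capacity bounds from this penalty, and Chizat et al. (2025) identify the mean-field scalings in which it survives. *Our lower bound needs no such objective. The penalty formula does suggest the normalization in Theorem 4.* Simulating a mean-field interaction through random pairs is the idea of the random batch method (Jin et al., 2020).

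**Averages of Small Models.** Arlot and Genuer (2014) show that the bias of certain random forests decays like the square of the bias of one tree. LeJeune et al. (2020) relate least-squares ensembles to ridge regression. Ranjan and Gneiting (2010) show that averages of calibrated forecasts are underconfident, a static relative of our mechanism. The use of Euler's identity to follow weight norms is standard for homogeneous networks (Du et al., 2018; Lyu and Li, 2020). *We show that squaring is a universal limit, even when the members exchange neurons and never converge.*

## 3 Training with Masked Neurons

We write $|\cdot|$ for the Euclidean norm. The data distribution is $P$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2(P)$. A training set corresponds to the uniform distribution on its $n$ samples.

**Assumption 1.** The inputs satisfy $|x|\le1$, the labels satisfy $0<\|y\|<\infty$, and the initial weights satisfy $\mathbb E\|W_0\|_F^2<\infty$.

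The network has $m$ neurons with weights $w_r\in\mathbb R^d$, fixed signs $a_r\in\{\pm1\}$ and activation $\sigma(z)=\max\{z,0\}$. For a mask $S\subseteq[m]$, the subnetwork and the whole network are
$$
f_S(x)=\frac1s\sum_{r\in S}a_r\sigma(w_r\cdot x),\qquad u(x)=\frac1m\sum_{r=1}^m a_r\sigma(w_r\cdot x),
$$
where $s$ is the mean mask size. The symbol $\widehat{\mathbb E}$ denotes either expectation under $P$ or the average over a fresh minibatch drawn from $P$.

**Algorithm 1** (after Liao and Kyrillidis, 2022). For rounds $k=0,\dots,K-1$:

1. Choose masks $S_k^1,\dots,S_k^p$. Worker $l$ copies the weights indexed by $S_k^l$.
2. For $t=0,\dots,\tau-1$, worker $l$, whose current subnetwork is $f_{k,t}^l$, updates each of its neurons by
$$
w_r\leftarrow w_r+\eta_k\,\widehat{\mathbb E}\big[(y-f^l_{k,t})\,a_r\,x\,\mathbb I\{w_r\cdot x\ge0\}\big].
$$
3. Each neuron is replaced by the average of its returned copies. Unselected neurons are unchanged.

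**Assumption 2.** The masks are of one of two kinds.

- *Partitions.* In each round the masks partition $[m]$, by any rule, which may depend on the data and the past. We put $s=m/p$ and $\theta=1$.
- *Independent masks.* The masks are i.i.d. and independent of the past, with $\mathbb P(r\in S_k^l)=\xi>0$ for every $r$. We put $s=\xi m$ and $\theta=1-(1-\xi)^p$.

**Assumption 3.** The step sizes $\eta_k>0$ are deterministic, and $\eta_k|S_k^l|/s\le\gamma<2$ always holds.

Partitions cover IST, with equal or categorical masks. Independent masks cover dropout ($p=\tau=1$), multi-sample dropout ($\tau=1$), and federated dropout with identically distributed data. Multiplying the weights of Liao and Kyrillidis by $s/\sqrt m$ gives our normalization. Their step size $\eta'$ becomes $\eta=ns\eta'/m$, so Assumption 3 holds with $\gamma=n\eta'$ in their setting.

Let $\mathcal N_j$ be the set of all networks $\sum_{r\le j}b_r\sigma(v_r\cdot x)$ with unrestricted real weights. Our benchmark is
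$$
\varepsilon_j=\inf_{g\in\mathcal N_j}\|y-g\|^2/\|y\|^2 .
$$

## 4 The Square Law on Two-Layer ReLU Networks

Let $u_k$ be the whole network at the start of round $k$. Under partitions, $u_{k,t}=\frac1p\sum_l f_{k,t}^l$ is exactly the network obtained by stopping after $t$ local steps and reassembling. The relative errors are
$$
L_k=\frac{\|y-u_k\|^2}{\|y\|^2},\qquad L_{k,t}=\frac{\|y-u_{k,t}\|^2}{\|y\|^2}.
$$
Let $T=\tau\sum_{k<K}\eta_k$ be the total training time. The average of a quantity over the run is
$$
\mathbb A[Z]=\frac1{pT}\sum_{k<K}\sum_{t<\tau}\sum_{l\le p}\eta_k\,\mathbb E\,Z_{k,t}^l .
$$
Finally, set
$$
D=\frac{\mathbb A\|y-f_{k,t}^l\|^2}{\|y\|^2},\qquad
\bar\varepsilon=\mathbb A\big[\varepsilon_{|S_k^l|}\big],\qquad
\beta=\frac{\mathbb E\|W_0\|_F^2}{2\theta mT\|y\|^2}.
$$
Here $D$ is the mean error of the subnetworks, so $D\ge\bar\varepsilon$. For masks of size exactly $s$ we have $\bar\varepsilon=\varepsilon_s$. The term $\beta$ vanishes as $T\to\infty$.

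### 4.1 Generic Lower Bound

**Theorem 1** (Square law). *Let Assumptions 1–3 hold.*

*(a) Under partitions, for every $\tau$,*
$$
\sqrt{\mathbb A[L_{k,t}]}\ \ge\ \Big(1-\frac\gamma2\Big)D-\beta\ \ge\ \Big(1-\frac\gamma2\Big)\bar\varepsilon-\beta .
$$

*(b) Under either kind of mask, the networks at the synchronization times satisfy*
$$
\sqrt{\mathbb A[L_k]}\ \ge\ \Big(1-\frac\gamma2\Big)D-\gamma(\tau-1)\sqrt D-\beta ,
$$
*and the same inequality holds with $\bar\varepsilon$ in place of $D$.*

*(c) Under partitions, replace step 2 by any solver that returns a stationary point or a local minimizer of the worker's loss $\|y-f_S\|^2$. Then in every round,*
$$
\sqrt{L_{k+1}}\ \ge\ \frac1p\sum_{l}\varepsilon_{|S_k^l|}.
$$

Parts (b) and (c) concern the ends of short and of fully converged rounds. Part (a) covers rounds of any length by averaging over all stopping times. The proof is in Appendix B and has three steps.

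1. By homogeneity, a local step changes a worker's squared weight norm in proportion to $\langle y-f,f\rangle$, up to a second-order term. Overshooting therefore uses up norm.
2. Resampling and averaging create no norm. Hence $\langle y-f,f\rangle$ is essentially nonnegative on average over a long run.
3. This says that $\langle y,y-f\rangle\ge\|y-f\|^2$ on average. The left side is linear in $f$, so the inequality passes to the combined network.

The argument uses little about the architecture.

**Theorem 2** (Any architecture). *Let Assumptions 1 and 2 hold. Suppose that the workers train models of the form $f(x)=\frac1s\sum_{r\in S}w_r\cdot\psi_r(x)$ by the updates $w_r\leftarrow w_r+\eta_k\widehat{\mathbb E}[(y-f)\psi_r]$. The features $\psi_r$ may depend arbitrarily on earlier rounds and on the worker's own masks and local history, subject to $\frac{\eta_k}s\sum_{r\in S}|\psi_r(x)|^2\le\gamma<2$. Then*
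$$
\frac{\mathbb A\langle y,y-f_{k,t}^l\rangle}{\|y\|^2}\ \ge\ \Big(1-\frac\gamma2\Big)D-\beta. \tag{1}
$$

For example, $w$ may be the output layer of a deep network whose other layers are masked and trained by any optimizer. By Cauchy–Schwarz, the average of the subnetworks' predictions then obeys the square law, relative to the best model in a worker's class.

***Remark.*** The bounds persist if the server also applies any operation that does not increase $\|W\|_F$, such as weight decay, zeroing weights or a max-norm projection. The left side of (1) is linear in $f$, so averaging predictions over the run does not help either.

**Interpolation.** Letting $T\to\infty$ gives the following.

**Corollary 1.** *Let Assumptions 1–3 hold and $\sum_k\eta_k=\infty$. IST with subnetworks of size $s$ satisfies*
$$
\limsup_{k\to\infty}\ \max_{t<\tau}\ \mathbb E L_{k,t}\ \ge\ (1-\gamma/2)^2\varepsilon_s^2 .
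$$
*Dropout and multi-sample dropout with Bernoulli masks satisfy $\limsup_k\mathbb EL_k\ge\frac14(1-\gamma/2)^2\varepsilon_{\lceil s\rceil}^2$.*

The second claim uses the fact that a binomial variable with mean $s$ is at most $\lceil s\rceil$ with probability at least $1/2$.

Thus the expected loss can tend to zero only if a single worker can fit the data arbitrarily well. Under a scaling law $\varepsilon_j\asymp j^{-\alpha}$ we have $\varepsilon_s^2\asymp\varepsilon_{s^2}$. Any number of workers of width $s$ is then worth at most one network of width $O(s^2)$.

**Random subnetworks.** Menezes et al. (2025) conjecture that a network can be trained so that most of its random subnetworks perform well without fine-tuning. Rearranging Theorem 1(b) shows that in our setting this is forced whenever training succeeds.

**Corollary 2.** *Let Assumptions 1–3 hold and $\tau=1$. The mean error of freshly sampled subnetworks satisfies $D\le(\sqrt{\mathbb A[L_k]}+\beta)/(1-\gamma/2)$.*

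**Overfitting.** The same mechanism limits the fitting of noise.

**Corollary 3.** *Fix $n$ inputs in the unit ball. Let $y_i=f^\star(x_i)+z_i$ with independent $z_i\sim\mathcal N(0,\nu^2)$, and put*
$$
\zeta^2=\frac{8\big(sd\log(n+1)+\log(1/\delta)\big)}{n}.
$$
*With probability at least $1-\delta$ over $z$, every run of IST with subnetworks of size $s$ that satisfies Assumptions 1–3 with $\gamma\le1$ has*
$$
\mathbb A\,|\langle z,u_{k,t}\rangle|\le\nu\zeta\,(3+\sqrt{2\beta})\,\|y\| .
$$
*If $f^\star=0$, then also $\varepsilon_s\ge1-2\zeta^2$, outside a further event of probability at most $e^{-n/16}$.*

The expected loss on fresh labels at the same inputs exceeds the training loss by $2\langle z,u\rangle$, plus a term of order $n^{-1/2}$ that does not depend on $u$. This generalization gap is therefore $\widetilde O(\sqrt{sd/n})$ at every total width. On pure noise with $sd\log n\ll n$ and small steps, the whole network does essentially no better in the long run than the zero predictor. Multiplying its output by a bounded factor does not change this.

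### 4.2 Sharpness under Random Partitions

Let $x$ be uniform on the unit sphere of $\mathbb R^d$, and let $y=|x|=1$. Define
$$
\mu=\mathbb E\,\sigma(x_1),\qquad A=\frac1{2dq\mu^2},\qquad \ell_s=\frac{A-1}{s+A-1},
$$
where $q\in[\frac12,1]$ is the probability of a positive sign. The usual initialization has $q=\frac12$.

**Theorem 3.** *Draw all signs and weights independently, with $\mathbb P(a_r=1)=q$ and $w_{0,r}\sim\mathcal N(0,\kappa^2I)$ for any fixed $\kappa>0$. Run Algorithm 1 with independent uniformly random partitions into sets of size $s$, exact gradients, $\tau=1$ and a constant step size $\eta\le1/(8sd)$. Then $\mathcal L_k=\lim_{p\to\infty}\mathbb EL_k$ exists, and*
$$
\limsup_{k\to\infty}\big|\sqrt{\mathcal L_k}-\ell_s\big|\le6\sqrt{\eta sd}.
$$
*If $d\ge2s+1$, then*
$$
\frac1{4s+2}\le\varepsilon_s\le\ell_s\le\min\Big\{\frac6s,\ 22\,\varepsilon_s\Big\}.
$$
*If $s=q=1$, then $\ell_s=\varepsilon_s$.*

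For small steps, IST thus reaches error $\Theta(1/s^2)$, although no network held by a worker gets below $\Omega(1/s)$. The exponent 2 in the square law is optimal, and the case $s=q=1$ shows that the leading constant 1 is optimal too.

The proof, in Appendix C, first reduces the many-worker limit to the law of one neuron. It then gives a Lyapunov function for the norm of that neuron.

### 4.3 Convergence with Two-Neuron Subnetworks

Theorem 1 rests on the ability of a subnetwork to shrink itself. We now remove that ability.

**Assumption 4.** $P$ is uniform on $n\ge2$ samples with $|x_i|=1$ and $\|y\|=1$, and $\Delta:=\min_{i\ne j}\sqrt{1-(x_i\cdot x_j)^2}>0$.

Let $h(w)$ be the function $x\mapsto\sigma(w\cdot x)$, and let $\phi(w)=h(w)/\|h(w)\|$. This is batch normalization after the activation, with no centering and no trainable gain.

**Algorithm 2.** Fix an even width $m$ and a gain $G$.

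1. For $r\le m/2$, draw $g_r\sim\mathcal N(0,I)$ independently, conditioned on $h(g_r)\neq0$. Set $w_{0,r}=w_{0,r+m/2}=2g_r/\|h(g_r)\|$ and $a_r=-a_{r+m/2}=1$.
2. In round $k$, split the neurons into uniformly random pairs. Each pair $\{r,r'\}$ takes one gradient step of size $\eta_k/G^2$ on its own loss
$$
\tfrac12\big\|y-G\,a_r\phi(w_r)-G\,a_{r'}\phi(w_{r'})\big\|^2 .
$$
3. The whole network is $u_k=\frac G{m-1}\sum_ra_r\phi(w_{k,r})$.

Every worker still holds an element of $\mathcal N_2$, and $u_k\in\mathcal N_m$. The factor $1/(m-1)$ is the probability that two given neurons are paired. Let $J(w)$ be the Jacobian of $\phi$, and let $\lambda$ be the least eigenvalue of $H=\mathbb E[J(w_{0,1})J(w_{0,1})^*]$ on $L^2(P)$.

**Theorem 4.** *Under Assumption 4, $\lambda\ge\Delta/(12288\,n^{9/2})$. Moreover, there is an absolute constant $C$ such that the following holds for all $\delta\in(0,1)$. Let*
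$$
m\ge\frac{C}{\lambda^{2}}\log\frac6\delta,\qquad G=\frac{160000}{\lambda^3},\qquad \eta_k=\frac8{\lambda(k+k_0)},\qquad k_0\ge\frac{C}{\lambda^{10}}\log\frac m{\lambda\delta}.
$$
*With probability at least $1-\delta$, Algorithm 2 satisfies, simultaneously for all $k\ge0$,*
$$
L_k\le2\Big(\frac{k_0}{k+k_0}\Big)^4+\frac{C\log\big(m(k+k_0)/\delta\big)}{\lambda^{10}(k+k_0)} .
$$

On random labels with $n\gg d\log n$, Corollary 3 says that two-neuron subnetworks learn almost nothing in the long run under Algorithm 1. Under Algorithm 2 they fit the labels exactly in the limit. With one neuron per worker, no two neurons would ever interact.

The proof, in Appendix D, has three steps.

1. A normalized neuron is orthogonal to its own derivatives. Its own output therefore drops out of its gradient, and the pair gradient is unbiased for the whole network.
2. Adding the future sampling noise to the iterates gives a sequence whose update has no noise term.
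3. This sequence stays in the lazy regime of the whole network. No subnetwork needs a nonsingular kernel.

## 5 Conclusion

Under the squared loss, combining subnetworks can square their relative error and cannot do more. Freezing the scale of the neurons removes the limit.

The results have the following boundaries.

- The lower bound concerns long-run behavior with identically distributed data. It does not control classification error or arbitrary rescaling after training. In Theorem 3 the remaining error is in fact a scale factor.
- For rounds of intermediate length, we obtain the full bound only on average over stopping times.
- For deep networks, the bound applies to the mask average, which may differ from the weight-scaled network.
- Theorem 3 is a many-worker limit. Theorem 4 communicates after every step, and its exponents are not optimized.

Whether normalized subnetworks can also afford long local training remains open.

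## A Preliminaries

**Property 1** (Pinelis, 1994, Theorem 3.5). Let $(M_j)$ be a martingale in a Hilbert space with $M_0=0$. Suppose that its increments have norms at most $c_j$, where $\sum_jc_j^2\le c^2$. Then $\mathbb P(\sup_j\|M_j\|\ge t)\le2e^{-t^2/(2c^2)}$.

**Property 2** (Gaussian tails). A standard Gaussian vector $Z\in\mathbb R^j$ satisfies $\mathbb P(|Z|>\sqrt j+t)\le e^{-t^2/2}$ and $\mathbb P(|Z|^2<j/2)\le e^{-j/16}$.

**Property 3** (Sauer's lemma). For $n$ points in $\mathbb R^d$, there are at most $(n+1)^d$ patterns $(\mathbb I\{w\cdot x_i>0\})_{i\le n}$.

## B Proofs for Section 4.1

In the proofs of Theorems 1 and 2, we divide $y$ and all weights by $\|y\|$, so that $\|y\|=1$.

**Proof of Theorem 2.** For one worker, let $\Psi=\frac1s\sum_{r\in S}|w_r|^2$. In one local step, $\Psi$ changes by
$$
2\eta_k\widehat{\mathbb E}[(y-f)f]+\frac{\eta_k^2}s\sum_{r\in S}\big|\widehat{\mathbb E}[(y-f)\psi_r]\big|^2
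\le2\eta_k\widehat{\mathbb E}[(y-f)f]+\gamma\eta_k\widehat{\mathbb E}[(y-f)^2],
$$
by Jensen's inequality and the bound on the features. Since $f(x)^2\le\gamma\Psi/\eta_k$, all second moments are finite by induction.

Take expectations, use $\langle y-f,f\rangle=\langle y,y-f\rangle-\|y-f\|^2$, and sum over the round:
$$
\mathbb E[\Psi_{k,\tau}^l-\Psi_{k,0}^l]\le2\eta_k\sum_{t<\tau}\mathbb E\Big[\langle y,y-f_{k,t}^l\rangle-\Big(1-\frac\gamma2\Big)\|y-f_{k,t}^l\|^2\Big]. \tag{2}
$$

Let $N_r$ be the number of masks that contain $r$. By convexity of the squared norm,
$$
|w_{k+1,r}|^2-|w_{k,r}|^2\le\sum_{l:\,r\in S_k^l}\frac{|w_{k,\tau,r}^l|^2-|w_{k,r}|^2}{N_r}.
$$
Under partitions, $N_r=1$. Under independent masks, condition on the past and on everything that worker $l$ sees. If $r\in S_k^l$, then $N_r-1$ is binomial with parameters $(p-1,\xi)$, so $1/N_r$ has conditional mean $\theta/(p\xi)$. In both cases, summing over $r$ gives
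$$
\frac1m\mathbb E\big[\|W_{k+1}\|_F^2-\|W_k\|_F^2\big]\le\frac\theta p\sum_l\mathbb E[\Psi_{k,\tau}^l-\Psi_{k,0}^l].
$$

Insert (2), sum over $k$, and drop the nonnegative term $\|W_K\|_F^2$:
$$
-\frac1m\mathbb E\|W_0\|_F^2\le2\theta T\Big(\mathbb A\langle y,y-f_{k,t}^l\rangle-\Big(1-\frac\gamma2\Big)D\Big).
$$
This is (1). ∎

**Proof of Theorem 1.** Theorem 2 applies with $\psi_r(x)=a_rx\,\mathbb I\{w_r\cdot x\ge0\}$.

(a) The left side of (1) equals $\mathbb A\langle y,y-u_{k,t}\rangle$. By Cauchy–Schwarz and Jensen's inequality, this is at most $\sqrt{\mathbb A[L_{k,t}]}$. Also $D\ge\bar\varepsilon$, because $f_{k,t}^l\in\mathcal N_{|S_k^l|}$.

(b) For either kind of mask, $\frac1p\sum_lf_{k,0}^l$ has mean $u_k$ given the past. Hence $\sqrt{\mathbb A[L_k]}\ge\mathbb A\langle y,y-f_{k,0}^l\rangle$. Since $\sigma$ is 1-Lipschitz,
$$
\mathbb E\|f_{k,t+1}^l-f_{k,t}^l\|\le\gamma\,\mathbb E\|y-f_{k,t}^l\| .
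$$
Summing these increments gives $\mathbb A\|f_{k,t}^l-f_{k,0}^l\|\le\gamma(\tau-1)\sqrt D$. With (1), this proves the bound in terms of $D$.

Now consider the function $v\mapsto(1-\gamma/2)v-\gamma(\tau-1)\sqrt v$. If it is nonpositive at $\bar\varepsilon$, the second claim is trivial. Otherwise it is increasing on $[\bar\varepsilon,\infty)$, and we use $D\ge\bar\varepsilon$.

(c) Multiplying all weights by $c>0$ multiplies $f$ by $c$. A stationary point or local minimizer therefore has $\langle y-f,f\rangle=0$. Thus each returned subnetwork satisfies $\langle y,y-f\rangle=\|y-f\|^2\ge\varepsilon_{|S|}$. Average over the workers and apply Cauchy–Schwarz. ∎

**Proof of Corollary 3.** Once the activation patterns of its neurons are fixed, the outputs of a network in $\mathcal N_s$ lie in a subspace of $\mathbb R^n$ of dimension at most $sd$. By Property 3, there are at most $(n+1)^{sd}$ such subspaces.

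Apply Property 2 to the projection of $z/\nu$ onto each subspace, with $t^2=2sd\log(n+1)+2\log(1/\delta)\ge sd$. With probability at least $1-\delta$,
$$
|\langle z,g\rangle|\le\nu\zeta\|g\|\qquad\text{for all }g\in\mathcal N_s. \tag{3}
$$

For $\gamma\le1$, inequality (1) implies $D\le2\sqrt D+2\beta$, so $\sqrt D\le2+\sqrt{2\beta}$. Hence $\mathbb A\|f_{k,t}^l\|\le(3+\sqrt{2\beta})\|y\|$. Applying (3) to each subnetwork proves the first claim.

If $y=z$, then (3) gives $\varepsilon_s\ge1-\nu^2\zeta^2/\|z\|^2$. By Property 2, $\|z\|^2\ge\nu^2/2$ except with probability at most $e^{-n/16}$. ∎

## C Proof of Theorem 3

Put $\alpha=1/(2sd)$ and $\hat w=w/|w|$. By symmetry of the sphere, for $w\ne0$,
$$
\mathbb E_x[x\,\mathbb I\{w\cdot x\ge0\}]=\mu\hat w,\qquad \mathbb E_x[x\,\sigma(w\cdot x)]=\frac w{2d}.
$$
A neuron $(a,w)$ with partners $(a_j,w_j)$, $2\le j\le s$, therefore moves to $w+\eta g$, where
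$$
g=-\alpha w+a\,\mathbb E_x\Big[\Big(1-\frac1s\sum_{j=2}^sa_j\sigma(w_j\cdot x)\Big)x\,\mathbb I\{\hat w\cdot x\ge0\}\Big]. \tag{4}
$$
Let $\mathcal P_0$ be the initial law of a neuron. Let $\mathcal P_{k+1}$ be the law after this step when the neuron and its partners are i.i.d. from $\mathcal P_k$.

We claim that under $\mathcal P_k$, given $a$, the vector $w$ is rotation invariant and $|w|$ has no atoms. Rotation invariance is preserved by (4), and it makes $|w|$ and $\hat w$ independent given $a$. For fixed $a$, $\hat w$ and partners, $|w+\eta g|^2$ is a quadratic polynomial in $|w|$ with leading coefficient $(1-\eta\alpha)^2>0$. So no atom is created, and the claim follows by induction.

In particular, $w\ne0$ almost surely, and $\mathbb E_{\mathcal P_k}[a\sigma(w\cdot x)]$ is the constant $c_k=\mu\,\mathbb E_{\mathcal P_k}[a|w|]$.

**Lemma 1.** *For fixed $k$, $\mathbb EL_k\to(1-c_k)^2$ as $p\to\infty$.*

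*Proof.* We use the interaction-graph argument of kinetic theory (Graham and Méléard, 1997). Fix $r\ne r'$ and let $B_k=\{r,r'\}$. Going backward, let $B_j$ be the union of the round-$j$ masks that meet $B_{j+1}$. Then $|B_j|\le2s^k$, and $B_{j+1}$ is independent of the round-$j$ partition.

Except with probability $O_{s,k}(1/m)$, the elements of $B_{j+1}$ therefore lie in distinct round-$j$ masks for every $j<k$. Condition on any mask sequence with this property. By induction on $j$, the states of the neurons in $B_j$ at round $j$ are i.i.d. from $\mathcal P_j$.

For every mask sequence, Algorithm 1 gives
$$
1+\max_{i\in B_k}|w_{k,i}|\le(1+\eta)^k\Big(1+\max_{i\in B_0}|w_{0,i}|\Big).
$$
So second moments conditional on the masks are bounded uniformly in $m$. Now expand
$$
\mathbb EL_k=\frac1{m^2}\sum_{r,r'}\mathbb E\big\langle1-a_r\sigma(w_{k,r}\cdot x),\,1-a_{r'}\sigma(w_{k,r'}\cdot x)\big\rangle .
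$$
The diagonal terms and the exceptional mask sequences contribute $o(1)$. On the remaining sequences, each off-diagonal term has conditional mean $(1-c_k)^2$. ∎

**Lemma 2.** *Let $c_*=1-\ell_s=s/(s+A-1)$. Then $\limsup_k(c_k-c_*)^2\le34\eta sd$.*

*Proof.* Put $b_k=1-\frac{s-1}sc_k$, $b_*=1-\frac{s-1}sc_*$ and $R=c_*/(q\mu)$. The definition of $A$ gives $\mu b_*=\alpha R>0$. Let $R_{+1}=R$ and $R_{-1}=0$, and define
$$
V_k=\mathbb E_{\mathcal P_k}(|w|-R_a)^2 .
$$
Since $R_a\ge0$ and $|w+\eta g|\ge|w|+\eta\,\hat w\cdot g$,
$$
(|w+\eta g|-R_a)^2\le(|w|-R_a)^2+2\eta(|w|-R_a)\,\hat w\cdot g+\eta^2|g|^2 .
$$
By (4),
$$
\mathbb E[\hat w\cdot g\mid a,w]=(a\mu b_*-\alpha R_a)+a\mu(b_k-b_*)-\alpha(|w|-R_a).
$$
Multiply by $|w|-R_a$ and take expectations.

- The first term vanishes for $a=1$ and contributes a nonpositive amount for $a=-1$.
- The second contributes $-\frac{s-1}s(c_k-c_*)^2\le0$, because $\mu\,\mathbb E[a(|w|-R_a)]=c_k-c_*$.
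- The third contributes $-\alpha V_k$.

Moreover, $|g|$ is at most one plus the mean weight norm in the subnetwork, so $\mathbb E|g|^2\le2+4R^2+4V_k$. As $\eta\le\alpha/4$, we obtain
$$
V_{k+1}\le(1-\eta\alpha)V_k+\eta^2(2+4R^2).
$$
Thus $\limsup_kV_k\le2\eta sd\,(2+4R^2)$. Finally, $(c_k-c_*)^2\le\mu^2V_k$ and $\mu^2(2+4R^2)\le17$. ∎

Lemmas 1 and 2 prove the first claim of the theorem. It remains to compare $\ell_s$ with $\varepsilon_s$.

**Lemma 3.** *If $d\ge2s+1$, then $\varepsilon_s\ge1/(4s+2)$.*

*Proof.* Let $\varsigma_j=\sqrt2\,\Gamma(\frac{j+1}2)/\Gamma(\frac j2)$ be the mean norm of a standard Gaussian vector in $\mathbb R^j$. We have $\varsigma_j\varsigma_{j+1}=j$. Replacing $j$ by $j+2$ multiplies the ratio $\varsigma_j^2/(j-\frac12)$ by
$$
\frac{(j+1)^2(j-\frac12)}{j^2(j+\frac32)}<1,
$$
and the ratio tends to $1$. Hence $\varsigma_j^2\ge j-\frac12$, and consequently $\varsigma_j^2=j^2/\varsigma_{j+1}^2\le j^2/(j+\frac12)$.

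A nonzero $f\in\mathcal N_s$ is positively homogeneous and depends only on the projection of its input onto an $s$-dimensional subspace. Let $Z\sim\mathcal N(0,I_d)$. Polar coordinates in that subspace and Cauchy–Schwarz give $(\mathbb Ef(Z))^2\le\frac{\varsigma_s^2}s\mathbb Ef(Z)^2$. Polar coordinates in $\mathbb R^d$ give $\mathbb Ef(Z)=\varsigma_d\langle1,f\rangle$ and $\mathbb Ef(Z)^2=d\|f\|^2$. Therefore
$$
\|1-f\|^2\ge1-\frac{\langle1,f\rangle^2}{\|f\|^2}\ge1-\frac{2s}{2s+1}\cdot\frac{2d}{2d-1}=\frac{2d-2s-1}{(2s+1)(2d-1)}\ge\frac1{4s+2}.\qquad∎
$$

We have $\mu=1/(\sqrt{2\pi}\,\varsigma_d)$ and $\varsigma_d^2\le d$, so $A\le2\pi$. Cauchy–Schwarz gives $A\ge1$. Hence $\ell_s\le(2\pi-1)/(s+2\pi-1)$. This is at most $6/s$, and by Lemma 3 it is at most $22\varepsilon_s$.

Next, draw $s$ independent neurons. With probability $q$, each has a positive sign and is uniform on the sphere of radius $R$; otherwise it is zero. Their subnetwork has mean error $(1-c_*)^2+(A-1)c_*^2/s=\ell_s$. So $\varepsilon_s\le\ell_s$.

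Finally, optimizing the scale of one neuron gives $\varepsilon_1=1-2d\mu^2$, which equals $\ell_1$ when $q=1$. ∎

## D Proof of Theorem 4

Define $X:\mathbb R^d\to L^2(P)$ by $(Xv)(x)=v\cdot x$. Its operator and Hilbert–Schmidt norms are at most $1$. Let $\Lambda_w$ be multiplication by $\mathbb I\{w\cdot x\ge0\}$, and let $\Pi_w$ be the projection orthogonal to $\phi(w)$. Then
$$
J(w)=\frac{\Pi_w\Lambda_wX}{\|h(w)\|},\qquad J(w)^*\phi(w)=0. \tag{5}
$$
We set $\phi=0$ and $J=0$ where $h=0$. This case will not occur on the event constructed below. Since $h$ is 1-Lipschitz, whenever $h(w)$ and $h(w')$ are nonzero,
$$
\|\Pi_w-\Pi_{w'}\|\le2\|\phi(w)-\phi(w')\|\le\frac{4|w-w'|}{\|h(w')\|}. \tag{6}
$$
Note also that $\lambda\le\|H\|\le1/4$.

The next two lemmas adapt standard kernel arguments (Du et al., 2019; Oymak and Soltanolkotabi, 2020) to normalized neurons. The large gain and the symmetric initialization follow Chizat et al. (2019).

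**Lemma 4.** *$\lambda\ge\Delta/(12288\,n^{9/2})$.*

*Proof.* Let $\|v\|=1$, and choose $i$ with $|v_i|\ge1$. For a standard Gaussian $g$, put $Q(g)=X^*\Lambda_g\Pi_gv$. Then
$$
\langle v,Hv\rangle\ge\tfrac14\,\mathbb E\big[|Q(g)|^2\,\mathbb I\{h(g)\ne0\}\big].
$$

Write $g=g^\perp+tx_i$ with $g^\perp\cdot x_i=0$. Put $t_1=\Delta/(2n)$ and fix $j_0\ne i$. Consider the event that $|g^\perp\cdot x_j|\ge t_1$ for all $j\ne i$ and that $g^\perp\cdot x_{j_0}>0$. Each of these Gaussian variables has variance at least $\Delta^2$. By a union bound and symmetry, the event has probability at least $1/4$. On it, $\|h(g^\perp)\|\ge t_1/\sqrt n$.

Let $0<t\le t_0:=t_1/(16n^{3/2})$. The activation patterns of $g^\pm=g^\perp\pm tx_i$ differ only at sample $i$. By (6), $\|\Pi_{g^\pm}-\Pi_{g^\perp}\|\le1/(4n)$. Since $\phi(g^\perp)$ vanishes at $x_i$,
$$
X^*(\Lambda_{g^+}-\Lambda_{g^-})\Pi_{g^\perp}v=\frac{v_ix_i}n .
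$$
Thus $|Q(g^+)-Q(g^-)|\ge1/(2n)$, and so $|Q(g^+)|^2+|Q(g^-)|^2\ge1/(8n^2)$. As $\mathbb P(0<t\le t_0)\ge t_0/3$, we conclude that
$$
\langle v,Hv\rangle\ge\frac14\cdot\frac14\cdot\frac{t_0}3\cdot\frac1{8n^2}=\frac{\Delta}{12288\,n^{9/2}}.\qquad∎
$$

Put $\rho=(\lambda/100)^2$, so that $G=16/(\lambda\rho)$. Let $\mathcal B_r$ be the closed ball of radius $\rho$ around $w_{0,r}$. On this ball $\|h\|\ge1$. Hence $\|J\|\le1$ there, and $\phi$ is 1-Lipschitz.

**Lemma 5.** *With probability at least $1-2\delta/3$,*
$$
\Big\|\frac1m\sum_rJ(w_{0,r})J(w_{0,r})^*-H\Big\|\le\frac\lambda4,\qquad \frac1m\sum_r\sup_{w\in\mathcal B_r}\|J(w)-J(w_{0,r})\|\le\frac\lambda{16}.
$$

*Proof.* The first average consists of $m/2$ independent terms, each repeated twice, with Hilbert–Schmidt norms at most $1/4$. Property 1 bounds its failure probability by $\delta/3$.

For the second, let $\iota_r$ be the fraction of samples with $|w_{0,r}\cdot x_i|\le\rho$. Only these samples can change activation within $\mathcal B_r$. By (5) and (6), the $r$-th supremum is at most $2\rho+\sqrt{\iota_r}$.

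Write $g=g^\perp+tx_i$ as before. The inequality $2|t|\le\rho\|h(g)\|$ implies $|t|\le\rho\|Xg^\perp\|$. This has probability at most $\rho\,\mathbb E\|Xg^\perp\|\le\rho$. Conditioning on $h(g)\ne0$ at most doubles the probability, so $\mathbb E\iota_r\le2\rho$.

Therefore $\mathbb E[2\rho+\sqrt{\iota_r}]\le\lambda/32$. By Property 1, the average exceeds its mean by more than $\lambda/32$ with probability at most $\delta/3$. ∎

**The pair gradient is unbiased.** Let $e_k=y-u_k$. Let $k_*$ be the first round at which some $w_{k,r}\notin\mathcal B_r$. Denote by $r'$ the partner of $r$ in round $k$. By (5), for $k<k_*$,
$$
w_{k+1,r}=w_{k,r}+\frac{\eta_k}Ga_rJ(w_{k,r})^*e_k+\eta_k\chi_{k,r},
$$
where
$$
\chi_{k,r}=a_rJ(w_{k,r})^*\Big(\frac1{m-1}\sum_{j\ne r}a_j\phi(w_{k,j})-a_{r'}\phi(w_{k,r'})\Big).
$$
Set $\chi_{k,r}=0$ for $k\ge k_*$. The partner is uniform among the other neurons, so $(\chi_{k,r})_k$ is a martingale difference sequence with $|\chi_{k,r}|\le2$.

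**Removing the noise.** Write $\bar k=k+k_0$, and define
$$
Z_{k,r}=\sum_{j\ge k}\eta_j\chi_{j,r},\qquad \omega_k=\frac{64}\lambda\sqrt{\frac{\log(m\bar k/\delta)}{\bar k}} .
$$
The series converges almost surely, and $\sum_{j\ge k}4\eta_j^2\le512/(\lambda^2\bar k)$. Property 1 gives $\mathbb P(|Z_{k,r}|>\omega_k)\le2(\delta/(m\bar k))^4$. So with probability at least $1-\delta/3$, we have $|Z_{k,r}|\le\omega_k$ for all $k$ and $r$.

We work on the intersection of this event with that of Lemma 5. The rest of the argument is deterministic. For $C$ large enough, $\eta_k\le1$, $\frac1{m-1}\le\frac\lambda8$, and
$$
\omega_0\le\frac{\lambda^2\rho}{1444},\qquad \omega_k\le\omega_0\Big(\frac{k_0}{\bar k}\Big)^{1/4},\qquad \omega_{k+1}\ge\Big(1-\frac1{\bar k}\Big)\omega_k. \tag{7}
$$
Let $\tilde w_{k,r}=w_{k,r}+Z_{k,r}$, and let $\tilde e_k$ be the residual of the whole network with these weights. For $k<k_*$,
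$$
\tilde w_{k+1,r}=\tilde w_{k,r}+\frac{\eta_k}Ga_rJ(w_{k,r})^*e_k. \tag{8}
$$
We prove by induction that, for every $k$,
$$
w_{k,r},\tilde w_{k,r}\in\mathcal B_r\ \text{ for all }r,\qquad \|\tilde e_k\|\le\Big(\frac{k_0}{\bar k}\Big)^2+\frac{16G\omega_k}\lambda. \tag{9}
$$
The first part of (9) implies $\|e_k-\tilde e_k\|\le2G\omega_k$. Hence (9) implies
$$
\|e_k\|\le\Big(\frac{k_0}{\bar k}\Big)^2+\frac{18G\omega_k}\lambda. \tag{10}
$$

**Base Case.** We have $u_0=0$ and $\omega_0\le\rho$. So $\tilde w_{0,r}\in\mathcal B_r$ and $\|\tilde e_0\|\le1+2G\omega_0$.

**Inductive Case.** Assume (9) up to round $k$. By (7), (8) and (10),
$$
|\tilde w_{k+1,r}-w_{0,r}|\le\omega_0+\frac8{\lambda G}\sum_{j\ge0}\frac{k_0^2}{(j+k_0)^3}+\frac{144}{\lambda^2}\sum_{j\ge0}\frac{\omega_j}{j+k_0}\le\frac\rho2+\frac{721\,\omega_0}{\lambda^2}.
$$
Since $|Z_{k+1,r}|\le\omega_0$, both $\tilde w_{k+1,r}$ and $w_{k+1,r}$ lie in $\mathcal B_r$.

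Let $\bar J_r$ be the average of $J$ over the segment from $\tilde w_{k,r}$ to $\tilde w_{k+1,r}$. The chain rule with (5) holds almost everywhere along any segment in $\mathcal B_r$. Integrating it and using (8) gives
$$
\tilde e_{k+1}=\tilde e_k-\eta_kH_ke_k,\qquad H_k=\frac1{m-1}\sum_r\bar J_rJ(w_{k,r})^* .
$$
We have $\|H_k\|\le2$, and Lemma 5 gives
$$
\|H_k-H\|\le\frac\lambda4+2\cdot\frac\lambda{16}+\frac1{m-1}\le\frac\lambda2 .
$$
Therefore $\|I-\eta_kH_k\|\le1-\eta_k\lambda/2=1-4/\bar k$, and
$$
\|\tilde e_{k+1}\|\le\Big(1-\frac4{\bar k}\Big)\|\tilde e_k\|+\frac{32G\omega_k}{\lambda\bar k}
\le\Big(1-\frac4{\bar k}\Big)\Big(\frac{k_0}{\bar k}\Big)^2+\Big(1-\frac2{\bar k}\Big)\frac{16G\omega_k}\lambda .
$$
The first term is at most $(k_0/(\bar k+1))^2$. By (7), the second is at most $16G\omega_{k+1}/\lambda$. This proves (9) at round $k+1$.

Thus (10) holds for all $k$. Squaring it and substituting the values of $G$ and $\omega_k$ proves the theorem. ∎
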